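\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Provably fast computation of rankings from pairwise comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rankings are often computed from pairwise comparisons by fitting the Bradley-Terry model, using either the iteration of Zermelo or a variant due to Newman, which is known to converge from any starting point and is observed to be faster. We give an iteration with the same cost per sweep and prove an accelerated global rate for it. On any data for which the estimate exists, from any starting point, and with the players in any order, it finds all score differences to a given accuracy in a number of sweeps proportional to $\gamma^{-1/2}$ times the sum of the initial error and a logarithm. Here $\gamma$ is the spectral gap of the Fisher information at the solution. Zermelo's algorithm can be made to take of order $1/\gamma$ sweeps on every data set, and Newman's takes this long in the worst case. We also show that, on every data set, no smooth iteration that improves the likelihood one player at a time can beat the square root for all orderings of the players.
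\end{abstract}

\section{Introduction}
\label{sec:intro}
Suppose that $N$ players have played $M$ games in pairs and that player~$i$ has beaten player~$j$ a total of $w_{ij}$ times. The usual way to turn such a record into a ranking is to give each player a score~$s_i$, or equivalently a strength $\pi_i=e^{s_i}$, to suppose that $i$ beats~$j$ with probability
\begin{equation}
p_{ij} = \frac{\pi_i}{\pi_i+\pi_j},
\end{equation}
and to choose the scores that maximize the likelihood \citep{Zermelo29,BT52}. The maximum must be found numerically. \citet{Newman23} introduced for this purpose the family of iterations
\begin{equation}
\pi_i' = \frac{\sum_j w_{ij}(\alpha\pi_i+\pi_j)/(\pi_i+\pi_j)}
              {\sum_j (\alpha w_{ij}+w_{ji})/(\pi_i+\pi_j)},
\qquad \alpha\ge0,
\label{eq:family}
\end{equation}
applied to one player after another. We call one pass through the players a \emph{sweep}. The choice $\alpha=1$ is Zermelo's classic algorithm. Newman proved that every member of the family converges to the maximum whenever there is one, and found in experiments that $\alpha=0$ is much faster than $\alpha=1$. His convergence theorem puts no bound on the number of sweeps, and the advantage of $\alpha=0$ was left as a numerical finding.

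In this paper we consider the iteration
\begin{equation}
s_i' = s_i + \Biggl[\, \frac{2}{1+\eta}\;
  \frac{\sum_j (w_{ij}p_{ji}-w_{ji}p_{ij})}{\sum_j (w_{ij}+w_{ji})\,p_{ij}p_{ji}}
  \,\Biggr]_{\eta/12},
\qquad 0<\eta\le\tfrac12,
\label{eq:new}
\end{equation}
where $[z]_\theta$ is the point of the interval $[-\theta,\theta]$ nearest to~$z$. A sweep takes $O(M)$ operations, as it does for Eq.~\eqref{eq:family}, and only the scores are carried from one update to the next. We prove that~\eqref{eq:new} converges from every starting point for every~$\eta$, and that for $\eta$ of order~$\sqrt\gamma$ the error in every score difference is at most~$\epsilon$ after
\begin{equation}
O\biggl( \frac{1}{\sqrt\gamma}\,\Bigl[ R_0 + \log\frac{2}{\gamma\mu\epsilon} \Bigr] \biggr)
\label{eq:headline}
\end{equation}
sweeps. In this expression $R_0$ is the largest initial error in a score difference, $\gamma$~is the normalized spectral gap of the Fisher information at the solution, $\mu$~is the smallest share of that information held by one player, and the implied constant is absolute. There is no unaccelerated initial phase, and the curvature of the likelihood away from the solution does not appear. A fixed schedule of values of~$\eta$ removes the need to know~$\gamma$, at a logarithmic cost.

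We complement this result with lower bounds. Close to the solution, the number of sweeps that~\eqref{eq:new} needs to reduce the error by a fixed factor is at most 22 times the square root of the number Zermelo's algorithm needs, on every data set. No member of the family~\eqref{eq:family} has a square-root guarantee, and no iteration of the same general kind has a better one.

The closest earlier work is that of \citet{HLX26}, who calculated the local convergence factors of~\eqref{eq:family} and proved that $\alpha=0$ is the best member of the family for expected outcomes on consistently ordered bipartite networks. For Zermelo's algorithm, and for the closely related algorithm of Sinkhorn, global linear rates were obtained by \citet{VYZ23} and \citet{QGGU25}; see also \citet{He26}. The running times of Vojnovic et al.\ and of Qu et al.\ involve the first power of an inverse spectral gap. Equation~\eqref{eq:new} without its cap is the standard combination of Newton's method with successive over-relaxation \citep{OR70}, and it is classical that over-relaxation gives a square-root gain for \emph{linear} systems that are consistently ordered \citep{Young54} or have a Stieltjes matrix \citep{Kahan58}. \citet{TCDP21} and \citet{LRSU22} over-relaxed Sinkhorn's algorithm. They proved global convergence, under a safeguard or for a restricted range of parameters, together with faster convergence near the solution. \citet{CX26} accelerated the same algorithm in a different way, with a square-root rate locally and an error of order $1/t^2$ globally. General momentum methods \citep{Nesterov04} depend on the square root of a condition number, but this must hold throughout the region visited, and here it can be worse than its value at the solution by a factor exponential in~$R_0$. Finally, second-order methods for matrix scaling avoid the spectral gap altogether by calling fast Laplacian solvers \citep{CMTV17,ALOW17}. They are far more elaborate than the iterations considered here, and we do not claim to improve on their complexity. What is new in this paper is that the square-root rate determined at the solution holds from the first sweep, in the maximum norm, and that it is matched by a lower bound on each individual data set.

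Section~\ref{sec:setup} fixes notation, and Section~\ref{sec:convergence} proves the global bound. Section~\ref{sec:other} makes the comparison with other iterations. Section~\ref{sec:parameter} removes the free parameter, Section~\ref{sec:extensions} treats priors and ties, and Section~\ref{sec:conclusions} concludes. Three supporting calculations appear in the appendices.

\section{Over-relaxation and the Bradley-Terry model}
\label{sec:setup}

\subsection{The likelihood and its spectral gap}
Let $N\ge2$ and $n_{ij}=w_{ij}+w_{ji}$. Two distinct players are joined by an edge if $n_{ij}>0$, and sums over $j$ or over $i<j$ run over edges only. The negative log-likelihood is
\begin{equation}
F(s) = \sum_{i<j} \phi_{ij}(s_i-s_j),
\label{eq:F}
\end{equation}
with $\phi_{ij}(u)=\phi_{ji}(-u)=w_{ij}\log(1+e^{-u})+w_{ji}\log(1+e^u)$. We assume that the directed network of wins is strongly connected, which is the condition for $F$ to have a minimizer~$\hat s$ that is unique up to a common shift of the scores \citep{Zermelo29,Ford57}. Since $\phi_{ij}''=n_{ij}p_{ij}p_{ji}$ and $\phi_{ij}'''=(p_{ji}-p_{ij})\phi_{ij}''$, we have
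\begin{equation}
\phi_{ij}''>0, \qquad |\phi_{ij}'''|\le\phi_{ij}''.
\label{eq:sc}
\end{equation}
This is the self-concordance property of the logistic loss exploited by \citet{Bach10}. Our convergence proof uses only Eqs.~\eqref{eq:F} and~\eqref{eq:sc}, the connectedness of the network, and the existence of~$\hat s$.

The Hessian of $F$ at~$\hat s$ is the Laplacian~$L$ of the network with edge weights $c_{ij}=\phi_{ij}''(\hat s_i-\hat s_j)$. Let $d_i=\sum_j c_{ij}$ and let $D$ be the diagonal matrix of the~$d_i$. Multiplying $F$ by a constant changes neither~\eqref{eq:family} nor~\eqref{eq:new}, so we scale it to make $\sum_i d_i=1$, and we put $\mu=\min_i d_i$. For a vector~$x$ write
\begin{equation}
\|x\|_L^2=\sum_{i<j}c_{ij}(x_i-x_j)^2, \qquad
\|x\|_D^2=\sum_i d_ix_i^2, \qquad \bar x=\sum_i d_ix_i .
\end{equation}
The \emph{spectral gap}~$\gamma$ is the smallest nonzero eigenvalue of $D^{-1}L$. It satisfies $0<\gamma\le2$ and
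\begin{equation}
\|x\|_L^2 \ge \gamma\,\|x-\bar x\one\|_D^2 \quad\text{for all $x$.}
\label{eq:gap}
\end{equation}
We measure the error $x=s-\hat s$ by $R(x)=\max_i x_i-\min_i x_i$, which is the largest error in the log-odds of a game between any two players. If the strengths are normalized to have geometric mean~1, then $R(x)$ also bounds the error in each score.

\subsection{The capped iteration}
For each edge define
\begin{equation}
f_{ij}(u)=\phi_{ij}'(\hat s_i-\hat s_j+u)-\phi_{ij}'(\hat s_i-\hat s_j),
\qquad h_{ij}(u)=f_{ij}'(u).
\end{equation}
When no argument is shown it is $u=x_i-x_j$, so that $f_{ji}=-f_{ij}$ and $h_{ji}=h_{ij}$. The gradient of $F$ vanishes at~$\hat s$, and therefore
\begin{equation}
g_i := -\frac{\partial F}{\partial s_i} = -\sum_j f_{ij},
\qquad
H_i := \frac{\partial^2 F}{\partial s_i^2} = \sum_j h_{ij}.
\end{equation}
In this notation Eq.~\eqref{eq:new} adds to $x_i$ the amount
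\begin{equation}
\delta = \biggl[ \frac{2g_i}{(1+\eta)H_i} \biggr]_\theta,
\qquad \theta=\frac{\eta}{12}\le\frac1{24}.
\label{eq:step}
\end{equation}
For small~$\eta$ this is almost twice the Newton step, unless that would exceed the cap~$\theta$. Limiting steps to a box on which the Hessian varies little is a device also used by \citet{CMTV17} and \citet{ALOW17}.

We record some consequences of~\eqref{eq:sc}, dropping the subscripts. Since $|h'|\le h$,
\begin{equation}
e^{-|\xi|}\,h(u)\le h(u+\xi)\le e^{|\xi|}\,h(u).
\label{eq:hvar}
\end{equation}
Integrating between $0$ and~$u$, and using $f(0)=0$ and $h(0)=c$, we get for $u$ of either sign
\begin{gather}
(1-e^{-u})\,c\le f(u)\le(e^u-1)\,c, \label{eq:fc}\\
(1-e^{-u})\,h(u)\le f(u)\le(e^u-1)\,h(u), \label{eq:fh}\\
|h(u)-c|\le|f(u)|. \label{eq:hc}
\end{gather}
Equation~\eqref{eq:hvar} also shows that no update lowers the likelihood. Indeed $g_i\delta\ge\frac12(1+\eta)H_i\delta^2$, so the change in~$F$ is at most $-g_i\delta+\frac12e^\theta H_i\delta^2\le-\frac12(1+\eta-e^\theta)H_i\delta^2\le0$.

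The iteration has two symmetries that we will need. It commutes with a common shift of all the scores. It also commutes with reflection: if $x$ follows the iteration for the functions $f_{ij}(u)$, then $-x$ follows it for the functions $-f_{ij}(-u)$. This \emph{reflected problem}, in which wins and losses are exchanged, satisfies the same hypotheses and has the same weights~$c_{ij}$.

\section{Convergence}
\label{sec:convergence}
Our main result is the following.

\begin{quote}\itshape
Let $0<\eta\le\frac12$ and apply Eq.~\eqref{eq:new} cyclically, in any fixed order, from any finite initial scores. Then the error $R_t$ after $t$ sweeps satisfies
\begin{equation}
R_t \le \frac{7R_0}{\eta\sqrt\mu}\,\exp\Bigl(R_0-\frac t\tau\Bigr)
\quad\text{for all $t\ge0$, where}\quad
\tau=384\Bigl(\frac4\eta+\frac\eta\gamma\Bigr).
\label{eq:main}
\end{equation}
\end{quote}

Taking $\eta=\frac13\sqrt\gamma$, or any allowed value within a constant factor of this, gives~\eqref{eq:headline} for $0<\epsilon<1$. The bound is especially simple when the $w_{ij}$ are integers and all players start with equal scores, so that $R_0$ is the range of the fitted scores. Before scaling we then have $c_{ij}\ge\frac14e^{-R_0}$ on each edge and $\sum_id_i\le\frac12M$. After scaling, every edge weight is at least $c_*=e^{-R_0}/(2M)$, and so is~$\mu$. A path from the largest to the smallest entry of a vector~$x$ shows that $\|x\|_L^2\ge c_*R(x)^2/N$, whence $\gamma\ge c_*/N$. As $N\le M$, the number of sweeps is $O\bigl(\gamma^{-1/2}[R_0+\log(M/\epsilon)]\bigr)$.

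\subsection{A potential function}
Over-relaxation behaves like a lightly damped wave equation \citep{Garabedian56}, and the usual way to prove decay for such an equation is to add a small cross term to its energy \citep[see, for example,][]{Villani09}. The difficulty in our case is that waves obey no maximum principle. A few scores might be thrown far from their correct values, to places where the curvature of~$F$ bears no relation to~$L$. We deal with this by weighting the energy exponentially, once with $e^{x}$ and once with~$e^{-x}$. (Ratios to the solution and their reciprocals are also tracked by \citealp{He26}, in his analysis of the unaccelerated Sinkhorn iteration.)

Number the players in the order in which they are updated, and for each edge define
\begin{equation}
E_{ij}=(e^{x_i}-e^{x_j})f_{ij},
\qquad
Q_{ij}=\tfrac12(e^{x_i}-e^{x_j})h_{ij}+\tfrac14(e^{x_i}+e^{x_j})f_{ij}.
\end{equation}
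Then $E_{ij}=E_{ji}\ge0$ and $Q_{ij}=-Q_{ji}$. With $b=\theta\eta=12\theta^2$, put
\begin{equation}
\Phi_+=\sum_i d_ie^{x_i},\quad
\cE_+=\sum_{i<j}E_{ij},\quad
\cQ_+=\sum_{i<j}Q_{ij},\quad
V_+=b\Phi_++\cE_+-\theta\cQ_+ .
\end{equation}
Let $\Phi_-$, $\cE_-$, $\cQ_-$, and $V_-$ be the same quantities for the reflected problem, evaluated at~$-x$. Our potential is
\begin{equation}
U=V_++V_--2b=b\Gamma+\cE-\theta(\cQ_++\cQ_-),
\end{equation}
where $\cE=\cE_++\cE_-$ and $\Gamma=\Phi_++\Phi_--2=\sum_id_i(2\cosh x_i-2)$. We will show that a sweep reduces $U$ by a multiple of~$\cE$ and then that, after a suitable shift of the scores, $\cE$~is at least a multiple of~$U$.

\subsection{The effect of one update}
Suppose that $x_i$ is changed by any amount~$\delta$ with $|\delta|\le\theta$, and let a tilde mark values after the change. We claim that for each neighbor~$j$ the quantity
\begin{equation}
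Z_{ij}=\tilde E_{ij}-E_{ij}+\theta(\tilde Q_{ij}+Q_{ij})+bc_{ij}(e^{x_i+\delta}-e^{x_i})
\end{equation}
satisfies
\begin{equation}
Z_{ij}\le e^{x_i}(\delta+\theta)\bigl[2f_{ij}+(1+\eta)h_{ij}\delta\bigr]-\tfrac18\theta E_{ij}.
\label{eq:key}
\end{equation}

A common shift multiplies both sides by the same factor, so we may take $x_i=0$. Drop the subscripts and put $a=1-e^{-u}$ and $\Pi=f-ah$, where $u=x_i-x_j$. Then
\begin{equation}
E=af,\qquad
Q=\tfrac12ah+\tfrac14(2-a)f=f-\tfrac12\Pi-\tfrac14E,\qquad
0\le\Pi\le E.
\label{eq:edge}
\end{equation}
The last two inequalities restate~\eqref{eq:fh}, whose upper bound, multiplied by~$e^{-u}$, reads $(1-a)f\le ah$. Let $\Lambda$ be the larger of $|f|$ and~$|a|h$. These two numbers have product~$hE$ and differ by at most~$E$, so
\begin{equation}
\Lambda\le\sqrt{hE}+E.
\label{eq:Lambda}
\end{equation}

Now write $r=|\delta|\le\frac1{24}$, $z=e^\delta-1$, $\Delta f=\tilde f-f$, and $\Delta h=\tilde h-h$. By~\eqref{eq:hvar},
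\begin{equation}
\begin{gathered}
|z|,\ \frac{|\Delta f|}{h},\ \frac{|\Delta h|}{h}\ \le\ e^r-1\le r+0.55r^2\le1.1r,\\
|z-\delta|,\ \Bigl|\frac{\Delta f}{h}-\delta\Bigr|\ \le\ e^r-1-r\le0.55r^2 .
\end{gathered}
\end{equation}
In particular $z\,\Delta f\le(1+1.2\theta)h\delta^2$. These estimates, together with~\eqref{eq:hc}, give
\begin{align}
\tilde E-E &= zf+a\,\Delta f+z\,\Delta f \nonumber\\
 &\le \delta(2f-\Pi)+h\delta^2+1.1\,\theta r\Lambda+1.2\,\theta h\delta^2, \\
\tilde Q-Q &= \tfrac12(zh+\Delta f)
  +\bigl(\tfrac12a\,\Delta h+\tfrac14zf-\tfrac14a\,\Delta f\bigr)
  +z\bigl(\tfrac12\Delta h+\tfrac14\Delta f\bigr) \nonumber\\
 &\le h\delta+1.1\,r\Lambda+1.5\,h\delta^2, \\
cz &= hz+(c-h)z \le h\delta+1.1\,r\Lambda+0.55\,h\delta^2 .
\end{align}
We substitute these into $Z=(\tilde E-E)+2\theta Q+\theta(\tilde Q-Q)+\theta\eta cz$ and take $Q$ from~\eqref{eq:edge}. Since $\eta\le\frac12$, the result is
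\begin{equation}
Z\le(\delta+\theta)\bigl[2f+(1+\eta)h\delta\bigr]-(\delta+\theta)\Pi
 -\eta h\delta^2-\tfrac12\theta E+3\theta r\Lambda+3\theta h\delta^2 .
\end{equation}
The term in~$\Pi$ can be discarded because $\delta+\theta\ge0$. By~\eqref{eq:Lambda},
\begin{equation}
3r\Lambda\le3r\sqrt{hE}+3rE\le9h\delta^2+\tfrac14E+\tfrac18E .
\end{equation}
The terms in $h\delta^2$ outside the bracket now sum to $(12\theta-\eta)h\delta^2=0$ and the terms in~$E$ sum to $-\frac18\theta E$, which proves~\eqref{eq:key}.

\subsection{The effect of one sweep}
To follow $V_+$ through a sweep, let each edge contribute $E_{ij}-\theta Q_{ij}$, where $i$ is whichever of its two ends is due to be updated next. At the beginning and at the end of a sweep this agrees with the definition of~$V_+$. Just before player~$i$ is updated it is due next on all of its edges, and just afterwards it is due next on none of them. The update therefore changes $V_+$ by exactly $\sum_jZ_{ij}$, and~\eqref{eq:key} gives
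\begin{equation}
\sum_j Z_{ij}\le e^{x_i}(\delta+\theta)\bigl[(1+\eta)H_i\delta-2g_i\bigr]-\tfrac18\theta\sum_jE_{ij}.
\end{equation}
For the step~\eqref{eq:step} the first term on the right is never positive. If the cap is inactive the square bracket is zero, if $\delta=\theta$ the square bracket is at most zero, and if $\delta=-\theta$ the factor in front of it vanishes. This is the reason for making the coefficient of the cross term equal to the cap.

When $i$ comes to be updated, neither it nor any player $j>i$ has yet moved in the current sweep, so for these~$j$ the term $E_{ij}$ has its value from the start of the sweep. Keeping only these terms, we see that a sweep from $x$ to~$x'$ reduces $V_+$ by at least $\frac18\theta\cE_+(x)$. The same holds for the reflected problem, and so
\begin{equation}
U(x')\le U(x)-\tfrac18\theta\,\cE(x).
\label{eq:sweep}
\end{equation}

\subsection{The rate of decrease}
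In Appendix~A we verify, edge by edge, that
\begin{equation}
\cE_\pm\ge\|e^{\pm x/2}\|_L^2,\qquad
|\cQ_\pm|\le\sqrt{\Phi_\pm\cE_\pm}+\cE_\pm,\qquad
|\cQ_++\cQ_-|\le\sqrt{2\Gamma\cE}+\cE,
\label{eq:static}
\end{equation}
where exponentials of vectors are taken entry by entry. The third inequality gives
\begin{equation}
\theta|\cQ_++\cQ_-|\le\frac{b\Gamma+\cE}{2\sqrt6}+\frac{\cE}{24}\le\frac{b\Gamma+\cE}{4},
\end{equation}
and hence
\begin{equation}
\tfrac34(b\Gamma+\cE)\le U\le\tfrac54(b\Gamma+\cE).
\label{eq:equiv}
\end{equation}
With $X=\sqrt{b\Phi_\pm}$ and $Y=\sqrt{\cE_\pm}$, the second gives $|V_\pm-X^2-Y^2|\le0.3XY+\frac1{24}Y^2$. Thus $V_\pm$ is positive and lies between $(X-0.15Y)^2$ and $(X+1.1Y)^2$, so that
\begin{equation}
\bigl|\sqrt{V_\pm/b}-\sqrt{\Phi_\pm}\,\bigr|\le1.1\sqrt{\cE_\pm/b}.
\label{eq:root}
\end{equation}

Adding a constant~$\kappa$ to every $x_i$ multiplies $V_\pm$ by~$e^{\pm\kappa}$. Let $U^*(x)$ be the minimum of~$U$ over all such shifts. It is attained when $V_+=V_-$. Suppose that $x$ has been shifted in this way, and call the common value~$V$.

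Consider the positive vectors $y_\pm=e^{\pm x/2}$, for which $\|y_\pm\|_D=\sqrt{\Phi_\pm}$. By~\eqref{eq:gap} and the first inequality in~\eqref{eq:static}, we have $\|y_\pm-\bar y_\pm\one\|_D\le\sqrt{\cE_\pm/\gamma}$. The triangle inequality then gives $|\bar y_\pm-\sqrt{\Phi_\pm}|\le\sqrt{\cE_\pm/\gamma}$ as well. Combining these with~\eqref{eq:root}, we find that $y_+$ and $y_-$ are close to the \emph{same} constant vector:
\begin{equation}
\bigl\|y_\pm-\sqrt{V/b}\,\one\bigr\|_D\le\Bigl(\frac2{\sqrt\gamma}+\frac{1.1}{\sqrt b}\Bigr)\sqrt{\cE_\pm}.
\end{equation}
But $\Gamma=\|y_+-y_-\|_D^2$, so $b\Gamma\le2(2\sqrt{b/\gamma}+1.1)^2\cE\le(16b/\gamma+4.84)\,\cE$. From~\eqref{eq:equiv} and $b=\eta^2/12$ it follows that
\begin{equation}
U^*(x)=U(x)\le(8+2\eta^2/\gamma)\,\cE(x).
\end{equation}
Since sweeps commute with shifts, we may apply~\eqref{eq:sweep} to this shifted~$x$, and we obtain
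\begin{equation}
U^*(x')\le\biggl(1-\frac{\theta}{8(8+2\eta^2/\gamma)}\biggr)U^*(x)
 =\Bigl(1-\frac2\tau\Bigr)U^*(x).
\label{eq:contract}
\end{equation}
This contraction holds for every~$x$, however far from the solution.

It remains to compare $U^*$ with $R=R(x)$. For any shift, $\Gamma\ge\sum_id_ix_i^2\ge\frac12\mu R^2$. For the shift that makes $|x_i|\le R/2$ for all~$i$ we have $\Gamma\le\frac14R^2e^{R/2}$ and, by~\eqref{eq:fc} and $\sum_{i<j}c_{ij}=\frac12$,
\begin{equation}
\cE=\sum_{i<j}2f_{ij}(\sinh x_i-\sinh x_j)\le2(e^R-1)\sinh(R/2)\le R^2e^{3R/2}.
\end{equation}
As $b\le\frac1{48}$, Eq.~\eqref{eq:equiv} gives
\begin{equation}
\frac{\eta^2\mu}{32}\,R^2\le U^*(x)\le\tfrac43R^2e^{2R}.
\label{eq:UR}
\end{equation}
Together with~\eqref{eq:contract} this shows that $R_t^2\le\frac{128}{3}(\eta^2\mu)^{-1}R_0^2\,e^{2R_0-2t/\tau}$, which completes the proof of~\eqref{eq:main}.

\section{Comparison with other iterative algorithms}
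\label{sec:other}
To show that one algorithm is faster than another we need lower bounds as well. By a \emph{coordinate iteration} we mean any set of rules $s_i'=s_i+\delta_i(s)$, applied cyclically, such that each $\delta_i$ is unchanged by a common shift of the scores, is differentiable at~$\hat s$, and never lowers the likelihood. The rules may depend on the entire data set and on the order of the players. Equation~\eqref{eq:new} is a coordinate iteration, and so is each member of the family~\eqref{eq:family}, by the monotonicity proved in \citet{Newman23}.

We measure the speed of such an iteration by the number of sweeps~$T$ it needs to cut the shortfall in log-likelihood by a factor of four near the solution. That is, if $s^{(t)}$ is the result of $t$ sweeps starting from~$s$, then $T$ is the least~$t$ for which
\begin{equation}
\limsup_{R(s-\hat s)\to0}\ \frac{F(s^{(t)})-F(\hat s)}{F(s)-F(\hat s)}\le\frac14,
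\label{eq:T}
\end{equation}
or infinity if there is none. In this section we establish three bounds.

\begin{quote}\itshape
On every strongly connected data set:

\textup{(a)} Equation~\eqref{eq:new} with $\eta=\frac13\sqrt\gamma$ has $T\le11/\sqrt\gamma$ in every order.

\textup{(b)} Equation~\eqref{eq:family} has $T\ge\sigma_\alpha/(4\gamma)$ in every order, where, in terms of the fitted probabilities~$\hat p_{ij}$,
\begin{equation}
\sigma_\alpha=\min_i\frac{\sum_j\bigl(w_{ij}\hat p_{ji}^2+w_{ji}\hat p_{ij}^2+2\alpha w_{ij}\hat p_{ij}\bigr)}{\sum_jn_{ij}\hat p_{ij}\hat p_{ji}}.
\label{eq:sigma}
\end{equation}
For Zermelo's algorithm $\sigma_1\ge1$.

\textup{(c)} There is an order of the players in which every coordinate iteration has $T\ge1/(16\sqrt\gamma)$.
\end{quote}

Parts (a) and~(b) give $T_{\rm new}\le22\sqrt{T_{\rm Zermelo}}$ on all data, as stated in the introduction. As for the rest of the family, $\sigma_\alpha\ge\sigma_0$, and $\sigma_0$ is at least the smallest fitted probability on any edge. It equals~1 when the data fit the model exactly, meaning $w_{ij}=n_{ij}\hat p_{ij}$. For example, in a chain of $N$ players, each of whom has one win and one loss against the next, $\gamma$~is of order~$N^{-2}$. Every member of the family then has $T$ at least of order~$N^2$, while for Eq.~\eqref{eq:new} it is $O(N)$. Parts (a) and~(c) together show that, if iterations are judged by their worst order, Eq.~\eqref{eq:new} is within an absolute constant factor of the best coordinate iteration on each data set.

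To prove these statements we linearize. Monotonicity forces $\delta_i(\hat s)=0$. If $\lambda(x)$ is the linear part of~$\delta_i$, it also forces $(Lx)_i\lambda(x)+\frac12d_i\lambda(x)^2\le0$ for all~$x$. Hence $\lambda$ vanishes wherever $(Lx)_i$ does, and
\begin{equation}
\lambda(x)=-\omega_i(Lx)_i/d_i \quad\text{for some } 0\le\omega_i\le2 .
\end{equation}
Let $J$ be the linearized sweep, acting on vectors modulo constants, and let $\|J\|$ be its operator norm with respect to~$\|\cdot\|_L$. Then $\|J\|\le1$. Since $F(\hat s+x)-F(\hat s)=\frac12\|x\|_L^2+o(\|x\|_L^2)$, the left-hand side of~\eqref{eq:T} is $\|J^t\|^2$. Part~(a) is thus a finite-time statement of the classical behavior of linear over-relaxation, and we prove it in Appendix~B.

For (b) and~(c) we may assume that $T$ is finite, in which case $\sum_{t\ge0}\|J^t\|\le2T$. Suppose for now that $0<\omega_i<2$ for all~$i$ and put $G_i=d_i/\omega_i$. Let $B$ be the lower triangular matrix with $B_{ii}=G_i$ and $B_{ij}=-c_{ij}$ for $j<i$. Then, for all~$y$,
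\begin{equation}
B(y-Jy)=Ly,\qquad
y^{\top}By=\tfrac12\|y\|_L^2+\tfrac12\sum_i(2G_i-d_i)\,y_i^2 .
\label{eq:B}
\end{equation}
Let $v$ be an eigenvector of $D^{-1}L$ with $\bar v=0$, $\|v\|_D=1$, and $\|v\|_L^2=\gamma$. As $\one^\top B\one>0$, we can choose a constant~$\kappa$ such that $v^*=v-\kappa\one$ satisfies $v^{*\top}B\one=0$. The linear function $y\mapsto v^{*\top}By$ then vanishes on constant vectors, so its value at $J^ty$ tends to zero. Summing the first identity in~\eqref{eq:B} along the trajectory of~$y$, we get
\begin{equation}
v^{*\top}By=\sum_{t\ge0}v^\top LJ^ty\le2T\sqrt\gamma\,\|y\|_L .
\label{eq:test}
\end{equation}
The two lower bounds come from two choices of~$y$.

For~(b), write Eq.~\eqref{eq:family} as
\begin{equation}
\frac{\pi_i'}{\pi_i}=\frac{\sum_jw_{ij}p_{ji}+\alpha\sum_jw_{ij}p_{ij}}{\sum_jw_{ji}p_{ij}+\alpha\sum_jw_{ij}p_{ij}}.
\end{equation}
The numerator exceeds the denominator by~$g_i$, so $G_i$ is their common value at~$\hat s$. Adding the two and subtracting~$d_i$ shows that $2G_i-d_i$ is the numerator of~\eqref{eq:sigma}. Thus $0<\omega_i<2$ and $2G_i-d_i\ge\sigma_\alpha d_i$. For $\alpha=1$ we have $G_i=\sum_jw_{ij}=\sum_jn_{ij}\hat p_{ij}\ge d_i$, so $\sigma_1\ge1$. Now take $y=v^*$ in~\eqref{eq:test}. By~\eqref{eq:B} the left-hand side is at least $\frac12\sigma_\alpha\|v^*\|_D^2\ge\frac12\sigma_\alpha$, while the right-hand side is $2T\gamma$. This proves~(b).

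For~(c) we may assume $\gamma\le\frac12$, since $T\ge1$ always. We show in Appendix~C that there is then a set~$S$ of players, depending only on the data, such that
\begin{equation}
\sum_{j\in S,\ i\notin S}c_{ij}(v_j-\kappa)^2\ge\frac1{16}\quad\text{for every real $\kappa$.}
\label{eq:cut}
\end{equation}
Choose any order in which the members of~$S$ come last, and let $y$ equal $v^*$ on~$S$ and zero elsewhere. Then $\|y\|_L\ge\frac14$ by~\eqref{eq:cut}. Because $B$ is lower triangular, $By$ also vanishes outside~$S$, and so $v^{*\top}By=y^\top By\ge\frac12\|y\|_L^2$. Equation~\eqref{eq:test} gives $T\ge\|y\|_L/(4\sqrt\gamma)\ge1/(16\sqrt\gamma)$. If some of the $\omega_i$ equal 0 or~2, we move them slightly into the open interval. This changes $\|J^T\|$, and hence the bound $T/(1-\|J^T\|)$ on $\sum_t\|J^t\|$, by an arbitrarily small amount, and the same conclusion follows in the limit.

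\section{Choice of the parameter}
\label{sec:parameter}
The gap~$\gamma$ is not normally known in advance. Equation~\eqref{eq:main} shows that misjudging~$\eta$ by some factor lengthens~$\tau$ by at most the same factor, but we can also avoid the choice entirely. Run the iteration in consecutive stages $k=1,2,\ldots$, without restarting. In stage~$k$, perform $2^k$ sweeps with each of the values $\eta=2^{-1},2^{-2},\ldots,2^{-k}$ in turn. This schedule does not depend on the data. We claim that, once $2^k\ge6/\sqrt\gamma$, the error at the end of stage~$k$ is at most
\begin{equation}
\frac{14R_0}{\sqrt\mu}\,\exp\bigl(R_0+k^2-10^{-4}\sqrt\gamma\,2^k\bigr).
\label{eq:free}
\end{equation}

The quantities $\Gamma$ and $\cE$ do not involve~$\eta$, so by~\eqref{eq:equiv} a change of parameter from $\eta$ to~$\eta'$ multiplies $U^*$ by at most $\frac53\max(1,\eta'/\eta)^2$. The changes in stage~$k$, including the final return to $\eta=\frac12$, therefore cost a factor of at most $(\frac53)^k4^{k-1}\le e^{2k}$, and those in the first $k$ stages cost at most~$e^{2k^2}$. By~\eqref{eq:contract} the sweeps themselves never increase~$U^*$. Moreover, one of the values of~$\eta$ in stage~$k$ lies between $\frac16\sqrt\gamma$ and $\frac13\sqrt\gamma$, and the $2^k$ sweeps made with this value have $\tau\le10^4/\sqrt\gamma$. Applying~\eqref{eq:UR} with $\eta=\frac12$ gives~\eqref{eq:free}.

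The first $k$ stages contain fewer than $k2^{k+1}$ sweeps. Accuracy~$\epsilon$ is therefore reached, with no tuning, in $O\bigl(t_*\log(2+t_*)\bigr)$ sweeps, where
\begin{equation}
t_*=\frac1{\sqrt\gamma}\Bigl[R_0+\log\frac1{\mu\epsilon}+\log^2\frac4\gamma\Bigr].
\end{equation}

\section{Priors and ties}
\label{sec:extensions}
The bounds~\eqref{eq:main} and~\eqref{eq:free} hold for the step~\eqref{eq:step} on any connected network whenever $F$ has the form~\eqref{eq:F}, satisfies~\eqref{eq:sc}, and has a minimizer. Several variants of the model are of this type.

Data that are not strongly connected can be handled with a logistic prior on the scores. This is equivalent to giving each player one win and one loss against a fictitious player~0 whose score is zero \citep{Whelan17,Newman23}. The enlarged network is always strongly connected. If we update player~0 along with the others and report the differences $s_i-s_0$, our bounds apply to the maximum a posteriori estimate for arbitrary data, with $\gamma$ and~$\mu$ those of the enlarged network. Allowing $s_0$ to move has a role like that of the rescaling step of \citet{VYZ23}.

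In the model of ties proposed by \citet{Davidson70}, a game with $s_i-s_j=u$ ends in a win, a tie, or a loss for~$i$ with probabilities proportional to $e^{u/2}$, $2\nu$, and~$e^{-u/2}$. For a given value of~$\nu$, and with $n_{ij}$ now counting ties as well, we have up to a constant
\begin{equation}
\phi_{ij}(u)=n_{ij}\log\bigl(e^{u/2}+2\nu+e^{-u/2}\bigr)-\tfrac12(w_{ij}-w_{ji})u .
\end{equation}
The second and third derivatives of the logarithm are the variance and the third central moment of a random variable with values in $\{-\frac12,0,\frac12\}$. Such a variable is always within~1 of its mean, so~\eqref{eq:sc} holds and our bounds apply. The argument does not cover the simultaneous estimation of~$\nu$.

\section{Conclusions}
\label{sec:conclusions}
A capped, over-relaxed update computes Bradley-Terry rankings at the same cost per sweep as the iterations of Zermelo and Newman, and like them it never lowers the likelihood. We have shown that it converges from any starting point at a rate set by the square root of the spectral gap at the solution, and that this dependence is the best that a coordinate iteration can guarantee for all orders of the players.

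These results are theoretical. The constants in the global bound are large, we have not tried to optimize them, and we report no experiments. When the gap is of order one our bounds promise no gain over Newman's iteration. The gain is for poorly connected data, such as ladders in which players meet only their neighbors or leagues that rarely play one another.

\appendix
\section*{Appendix A: Bounds on the terms of the potential}
Here we prove the three inequalities~\eqref{eq:static}. For an edge put $u=x_i-x_j$ and $m=\frac12(x_i+x_j)$, and define
\begin{equation}
k=2f\sinh(u/2)\ge0,\qquad l=h\sinh(u/2)+\tfrac12f\cosh(u/2).
\end{equation}
Reflection reverses the signs of $u$, $m$, and~$f$ and leaves $h$ alone. The edge therefore contributes $e^{\pm m}k$ to~$\cE_\pm$ and $\pm e^{\pm m}l$ to~$\cQ_\pm$. We first show that
\begin{equation}
k\ge4c\sinh^2(u/4),\qquad |l|\le\sqrt{c\,e^{|u|/2}k}+k .
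\label{eq:kl}
\end{equation}
Exchanging $i$ and~$j$ if necessary, we may assume $u\ge0$. We may also take $x_i=0$, so that in the notation of~\eqref{eq:edge} we have $0\le a<1$, $E=e^{-u/2}k$, and $Q=e^{-u/2}l$. Equation~\eqref{eq:fc} says that $ca\le f$ and $(1-a)f\le ca$. The first of these gives $E\ge ca^2\ge c(1-e^{-u/2})^2$, which is the bound on~$k$. The second, with~\eqref{eq:edge}, gives
\begin{equation}
0\le Q\le f\le ca+E\le\sqrt{cE}+E,
\end{equation}
which is the bound on~$l$.

The first inequality in~\eqref{eq:static} now follows from $4e^{\pm m}\sinh^2(u/4)=(e^{\pm x_i/2}-e^{\pm x_j/2})^2$. The second follows from~\eqref{eq:kl} and the Cauchy-Schwarz inequality, because
\begin{equation}
\sum_{i<j}c\,e^{\pm m+|u|/2}\le\sum_{i<j}c\,(e^{\pm x_i}+e^{\pm x_j})=\Phi_\pm .
\end{equation}
For the third, we have $\cE=\sum_{i<j}2k\cosh m$ and $\cQ_++\cQ_-=\sum_{i<j}2l\sinh m$, so the same two tools give
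\begin{equation}
|\cQ_++\cQ_-|\le\cE+\sqrt\cE\,\biggl(\sum_{i<j}2c\,e^{|u|/2}\,\frac{\sinh^2m}{\cosh m}\biggr)^{1/2}.
\end{equation}
Since $e^{|u|/2}\le2\cosh(u/2)$ and $\sinh^2m/\cosh m\le2(\cosh m-1)$, the sum in parentheses is at most
\begin{equation}
\sum_{i<j}8c\,\bigl[\cosh(u/2)\cosh m-1\bigr]
=\sum_{i<j}4c\,(\cosh x_i+\cosh x_j-2)=2\Gamma,
\end{equation}
as required.

\section*{Appendix B: Rate of convergence near the solution}
Here we prove statement~(a) of Section~\ref{sec:other}. Near the solution the cap is inactive, and the linearized step~$\delta$ for player~$i$ is determined by
\begin{equation}
2\sum_jc_{ij}u_{ij}+(1+\eta)d_i\delta=0,\qquad u_{ij}=x_i-x_j .
\label{eq:linear}
\end{equation}
Put $\beta=\eta/(1+\eta)$ and consider the quadratic potential
\begin{equation}
P(x)=\|x\|_L^2+\beta\Bigl[\eta\|x\|_D^2-\sum_{i<j}c_{ij}(x_i^2-x_j^2)\Bigr].
\end{equation}
As in Section~\ref{sec:convergence}, during a sweep we let $i$ in the last sum be the end of the edge that is due next. By~\eqref{eq:linear}, an update of player~$i$ changes $\|x\|_L^2$ by $-\eta d_i\delta^2$, and it changes the square bracket by
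\begin{align}
&\eta d_i(2x_i\delta+\delta^2)+\sum_jc_{ij}\bigl[(x_i+\delta)^2+x_i^2-2x_j^2\bigr]\nonumber\\
&\qquad=2x_i\Bigl[2\sum_jc_{ij}u_{ij}+(1+\eta)d_i\delta\Bigr]+(1+\eta)d_i\delta^2-2\sum_jc_{ij}u_{ij}^2 .
\end{align}
The first term on the right vanishes, so the change in~$P$ is exactly $-2\beta\sum_jc_{ij}u_{ij}^2$. Keeping the terms with $j>i$, we see that a sweep starting from~$x$ reduces $P$ by at least $2\beta\|x\|_L^2$.

Let $P^*(x)$ be the minimum of~$P$ over shifts of~$x$. The Cauchy-Schwarz inequality gives $|\sum_{i<j}c_{ij}(x_i^2-x_j^2)|\le\sqrt2\,\|x\|_L\|x\|_D$. Completing the square in~$\|x\|_D$, we find $P\ge(1-\beta/2\eta)\|x\|_L^2\ge\frac12\|x\|_L^2$ for every shift. For the shift with $\bar x=0$, Eq.~\eqref{eq:gap} and $\eta=\frac13\sqrt\gamma$ give
\begin{equation}
P^*(x)\le\bigl(1+\eta^2/\gamma+\eta\sqrt{2/\gamma}\,\bigr)\|x\|_L^2\le1.6\,\|x\|_L^2 .
\end{equation}
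Each sweep therefore multiplies $P^*$ by at most $1-1.25\beta$, and $1.25\beta\ge0.28\sqrt\gamma$ because $\gamma\le2$. Thus $\|J^t\|^2\le3.2\exp(-0.28\sqrt\gamma\,t)$. This is below~$\frac14$ once $t\ge9.2/\sqrt\gamma$, so $T\le9.2/\sqrt\gamma+1\le11/\sqrt\gamma$.

\section*{Appendix C: Construction of a slow order}
Here we find a set~$S$ satisfying~\eqref{eq:cut}, assuming $\gamma\le\frac12$. Give each directed edge $e=(j,i)$ the weight $c_e=c_{ij}$ and the value $v_e=v_j$. The weights sum to~1. For a set~$S$ of players, let $C$ be the set of directed edges with $j\in S$ and $i\notin S$. It contains at most one direction of each edge, so its total weight is at most~$\frac12$. Hence, for every~$\kappa$,
\begin{equation}
\sum_{e\in C}c_e(v_e-\kappa)^2\ge\sum_{e,e'\in C}c_ec_{e'}(v_e-v_{e'})^2 .
\label{eq:pairs}
\end{equation}
The right-hand side does not involve~$\kappa$, and we calculate its expectation when each player is placed in~$S$ independently with probability~$\frac12$.

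Taken over all pairs of directed edges, the sum would be $2\|v\|_D^2=2$, since $\bar v=0$. Two directed edges $e=(j,i)$ and $e'=(j',i')$ both belong to~$C$ with probability at least~$\frac1{16}$, unless $j'=i$ or $i'=j$. The pairs with $j'=i$ contribute
\begin{equation}
\sum_{i<j}c_{ij}(d_i+d_j)(v_i-v_j)^2\le\gamma
\end{equation}
to the full sum, and the pairs with $i'=j$ contribute the same amount. The expectation of the right-hand side of~\eqref{eq:pairs} is therefore at least $\frac1{16}(2-2\gamma)\ge\frac1{16}$, and some set~$S$ achieves this value or more.

\end{document}
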